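# Kernel Estimation: the Equivalent Spline Smoother under Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A kernel defines a spline smoother of degree $2p-1$ when its Fourier transform is applied as a filter to the Demmler-Reinsch eigenvalues. Convolution with the kernel enlarges the $L_q$-norm of the $p$-th derivative by at most a fixed factor. We ask when the spline smoother does the same, uniformly over all designs on an interval, all sample sizes and all bandwidths. For $1<q<\infty$, $q\ne2$, we show that the filter must extend to a bounded holomorphic function on a sector, whose angle is an explicit function of $p$ and $q$. Conversely, this is sufficient if the extension is uniformly Hölder continuous in the logarithmic variable, of order greater than $\frac12|\frac12-\frac1q|$. Neither the angle nor this exponent can be reduced. The Butterworth and Gaussian filters have the property for all such $q$. The minimax linear spline and the splines of compactly supported kernels have it for none.

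*Keywords:* Kernel estimator, spline smoothing, irregular design, Demmler-Reinsch basis, spectral multiplier, Green's function, minimax spline.

## 1. Introduction

A kernel smoother cannot make a curve much rougher than it was. Convolution commutes with differentiation, so that
$$\|\mathrm D^p(K_h*m)\|_q\le\|K\|_1\|\mathrm D^pm\|_q$$
for every $q$ and every bandwidth $h$. Härdle and Nussbaum (1994) associate a spline smoother with each kernel $K$ of a large class. For piecewise linear splines and equidistant design they show that its weights behave locally like $K$. One of the main attractions of splines, however, is that they are available for any design. We study here which kernels keep the above inequality when *nothing is assumed about the design*.

Consider the model
$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with centred errors and $n\ge p$ distinct points $x_i\in[0,1]$. Put $\langle f,g\rangle_n=n^{-1}\sum f(x_i)g(x_i)$. The Demmler-Reinsch basis consists of natural splines $\psi_1,\dots,\psi_n$ of degree $2p-1$ with
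$$\langle\psi_i,\psi_j\rangle_n=\delta_{ij},\qquad \int \mathrm D^p\psi_i\,\mathrm D^p\psi_j=\gamma_j\delta_{ij},\qquad 0=\gamma_1=\dots=\gamma_p<\gamma_{p+1}\le\dots\le\gamma_n .$$
A kernel is a real even function $K\in L_1$ with integral one. Let $\varphi(\xi)=\int e^{2\pi \mathbf i\xi x}K(x)\,dx$. The equivalent spline smoother is
$$\hat m=\sum_jF(\lambda\gamma_j)\langle Y,\psi_j\rangle_n\psi_j,\qquad F(t)=\varphi(t^{1/2p}/2\pi),\quad\lambda=h^{2p}.\tag{1.1}$$
For equidistant design $\gamma_j\approx(\pi j)^{2p}$, which gives the coefficients $\varphi(jh/2)$ used by Härdle and Nussbaum. We work with the eigenvalues themselves, because (1.1) then contains the standard smoothers exactly, for every design. The filter $F(t)=(1+t)^{-1}$ gives the classical smoothing spline. The Pinsker filter $F(t)=(1-\sqrt t)_+$ gives the minimax linear spline of Speckman (1985).

For a general filter $F$ define
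$$M_q(F)=\sup\frac{\|\mathrm D^p\,\mathrm E\hat m\|_q}{\|\mathrm D^pm\|_q},\tag{1.2}$$
the supremum being over all $n$, all designs, all $\lambda>0$ and all complex-valued $m$. For $q=2$ orthogonality gives $M_2(F)=\sup_{t>0}|F(t)|$. From now on let $1<q<\infty$, $q\neq2$, and put $\eta=|1/2-1/q|$ and $a_l=l-1/2$. Define
$$\theta=\theta(\eta)=\max_{s>0}A(s),\qquad A(s)=\sum_{l=1}^p\Big(\arctan\frac s{a_l-\eta}-\arctan\frac s{a_l+\eta}\Big).\tag{1.3}$$
For $F$ holomorphic on the sector $\Sigma_\theta=\{z\neq0:|\arg z|<\theta\}$ and $0<\alpha\le1$, let
$$[F]_\alpha=\sup_{z\in\Sigma_\theta}|F(z)|+\sup_{z\in\Sigma_\theta,\ t\in\mathbb R\setminus\{0\}}|t|^{-\alpha}|F(e^tz)-F(z)|.$$

We shall prove three things. A continuous filter with $M_q(F)<\infty$ extends to a bounded holomorphic function on $\Sigma_\theta$. If $[F]_\alpha<\infty$ for some $\alpha>\eta/2$, then $M_q(F)<\infty$. For every $\alpha<\eta/2$ the last statement is false. For $q=4$ the angle is $30^\circ$ for linear splines and about $35.6^\circ$ for cubic splines, and it tends to $45^\circ$ as the degree grows. The exponent $\eta/2$ is half of the Hölder exponent needed for Fourier multipliers on the line.

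The literature on equivalent kernels assumes a design which is equidistant or close to a positive density; see Silverman (1984), Nychka (1995), Eggermont and LaRiccia (2006), and Schwarz and Krivobokova (2016). Bounds valid for all knots are known for interpolation, $F\equiv1$. Shadrin (2001) proved de Boor's conjecture that the orthogonal spline projector is bounded in $L_\infty$. Passenbrunner (2014) showed that differences of nested projectors are unconditional in $L_q$, and we use his theorem in section 5.

The closest results concern $p=1$, where the smoother is a function of the generator of a symmetric contraction semigroup. For all such generators, multiplier theorems were given by Stein (1970), by Cowling (1983) with the angle $\pi\eta$, and by Carbonaro and Dragičević (2017) with the optimal angle $\arcsin2\eta$. This last angle is (1.3) for $p=1$. Their theorem requires more than $3/2$ derivatives in $L_2$ on the boundary of the sector. For the Ornstein-Uhlenbeck operator more than one derivative suffices (Mauceri, Meda and Sjögren, 2004), and Hebisch, Mauceri and Meda (2004) proved a converse. In our one-dimensional setting a Hölder order below $1/4$ turns out to be enough. For $p\ge2$ there is no contraction property, so these theorems do not apply, and we know of no earlier determination of the angle.

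## 2. The critical design

Let $\mu$ be a positive measure on $\mathbb R$ consisting of finitely many atoms, at least $p$. Define $\psi_j,\gamma_j$ with $\int fg\,d\mu$ as the design inner product. Outside the range of the atoms, $\psi_j$ is a polynomial of degree less than $p$. For every $w$ with $\mathrm D^pw\in L_2$ we have
$$\int \mathrm D^p\psi_j\,\mathrm D^pw=\gamma_j\int\psi_jw\,d\mu.\tag{2.1}$$
The functions $e_j=\gamma_j^{-1/2}\mathrm D^p\psi_j$, $j>p$, form an orthonormal basis of the compactly supported splines of degree $p-1$ with simple knots at the atoms. Put
$$T_Ff=\sum_{j>p}F(\gamma_j)\Big(\int fe_j\Big)e_j .$$
By (2.1), $\mathrm D^p\mathrm E\hat m=T_F\mathrm D^pm$ for $\mu=(n\lambda)^{-1}\sum\delta_{x_i}$. After an affine change of variable, $M_q(F)$ is therefore the supremum of $\|T_F\|_{q\to q}$ over all $\mu$ with atoms of equal mass. Our upper bounds will hold for unequal masses as well. The sign $\lesssim$ denotes inequality up to a constant which never depends on the design.

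The obstruction comes from designs approximating $x^{-2p}dx$ on $(0,\infty)$. For this measure Silverman's local bandwidth is proportional to $x$, and the smoother is a convolution in $\log x$. Its symbol is $F(\lambda P(s))$, where
$$P(s)=\prod_{l=1}^p(a_l^2+s^2).$$
Passing from $L_2$ to $L_q$ will shift $s$ to $s+\mathbf i\eta$. Note that $A(s)=\arg P(s+\mathbf i\eta)$.

**Lemma 2.1.** *For $0<\eta<1/2$ the odd function $A$ attains its maximum at a single point $s_0>0$, and $A''(s_0)<0$. Moreover $\arcsin2\eta\le\theta<\pi\eta$, with equality on the left for $p=1$, and $\theta\to\pi\eta$ as $p\to\infty$.*

*Proof.* From $a/(a^2+s^2)=\int_0^\infty e^{-ax}\cos sx\,dx$ we obtain
$$A'(s)=\int_0^\infty(1-e^{-px})\frac{\sinh\eta x}{\sinh(x/2)}\cos sx\,dx=B(s)-U(s),\qquad B(s)=\frac{\pi\sin2\pi\eta}{\cosh2\pi s+\cos2\pi\eta}.$$
Here $U$ is the convolution of $B$ with the Poisson kernel $p/(\pi(p^2+s^2))$. It is even and positive, and it inherits from that kernel the inequalities $|U'|\le U$ and $U''\ge-2U$. Hence for $s>0$
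$$(\log U)'\ge-\min(1,3s),\qquad -(\log B)'\ge2\pi\tanh\pi s>\min(1,3s).$$
So $U/B$ has a positive derivative on $(0,\infty)$. Thus $A'$ has at most one zero there, and this zero is simple. As $A>0$ on $(0,\infty)$ and $A(0)=A(\infty)=0$, the first claim follows.

The term $l=1$ of (1.3) has maximum $\arcsin2\eta$. Finally $\int_0^\infty B=\pi\eta$, and $U\to0$ uniformly as $p\to\infty$. □

The next lemma uses the argument of Clerc and Stein (1974).

**Lemma 2.2.** *Let $F$ be continuous on $(0,\infty)$ with $M=M_q(F)<\infty$. For every $\lambda>0$ the function $\Phi_\lambda(s)=F(\lambda P(s))$ extends holomorphically to $|\operatorname{Im}s|<\eta$, with $|\Phi_\lambda|\le M$. If $F$ is bounded and holomorphic on $\Sigma_{\pi/2}$, then $F(P(s+\mathbf i\eta))$ is a Fourier multiplier of norm at most $M$ on $L_r$, where $1/r=1/2+\eta$.*

*Proof.* Every value of $F$ is an eigenvalue of some $T_F$, so $|F|\le M$. By symmetry and interpolation, $\|T_F\|_{r\to r}\le M$ whenever $\sigma=1/2-1/r$ lies in $[-\eta,\eta]$.

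Put $Vf(x)=\int_0^x(x-t)^{p-1}f(t)\,dt/(p-1)!$. Let $C_\mu$ be the operator belonging to the filter $1/t$. By (2.1) its quadratic form is $\min_Q\int|Vf-Q|^2d\mu$, the minimum being over polynomials of degree less than $p$. Let $C$ be the operator with form $\lambda^{-1}\int_0^\infty|Vf|^2x^{-2p}dx$. The isometry $f(x)=x^{-1/2}g(\log x)$ turns $C$, on $L_2(0,\infty)$, into the Fourier multiplier $1/(\lambda P(s))$. So $C$ is bounded, and injective on that space.

We claim that $C$ is a strong limit of uniformly bounded operators $C_\mu$ with equal masses. Restricting the integral to $[1/R,R]$ gives operators which increase to $C$. Each of these is approximated in norm as follows, using that the functions $Vf$, $\|f\|_2\le1$, are equicontinuous on compact sets.

- Replace the integral by a Riemann sum.
- Add atoms at $-\delta,\dots,-p\delta$, let their mass tend to infinity, and then let $\delta\to0$. The minimizing $Q$ tends to the interpolant of $Vf$ at these points, whose coefficients are $O(\delta^{1/2})$.
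- Approximate the masses by multiples of a small number, and split each atom into nearby atoms of that mass.

For $f\in L_2(0,\infty)$ the spectral measures of these $C_\mu$ converge weakly to that of $C$, which has no atom at zero. Hence $T_F$ converges weakly on $L_2(0,\infty)$ to the multiplier $\Phi_\lambda$. In the variable $\tau=\log x$, with $\partial=d/d\tau$, this gives
$$\|e^{-\sigma\tau}\Phi_\lambda(-\mathbf i\partial)g\|_r\le M\|e^{-\sigma\tau}g\|_r,\qquad|\sigma|\le\eta.\tag{2.2}$$
Apply (2.2) with $\sigma=\pm\eta$ to a modulated Gaussian, and pair the result with a translate of it. We find
$$\Big|\int\Phi_\lambda(s)e^{-(s-s_1)^2}e^{\mathbf ist}ds\Big|\lesssim Me^{-\eta|t|}$$
uniformly in real $s_1$. Thus $\Phi_\lambda$ extends to the strip and is bounded on smaller strips.

For $|\sigma|<\eta$, a shift of contour in (2.2) shows that $\Phi_\lambda(s-\mathbf i\sigma)$ is an $L_r$-multiplier of norm at most $M$. It is therefore bounded by $M$. Under the additional assumption the shift is also allowed for $\sigma=-\eta$. □

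**Lemma 2.3.** *If $F$ is continuous and $M_q(F)<\infty$, then $F$ extends holomorphically to $\Sigma_\theta$, and $|F|\le M_q(F)$ there.*

*Proof.* On the convex set $\Omega=\{\operatorname{Re}s>0,\ |\operatorname{Im}s|<\eta\}$ the derivative of $\log P=\sum_{l,\pm}\log(s\pm\mathbf ia_l)$ has positive real part. So $\log P$ is injective there. For real $t$, the formula $f_t(t+\log P(s))=\Phi_{e^t}(s)$ defines a holomorphic function on $t+\log P(\Omega)$. It equals $F\circ\exp$ on a real half-line.

The function $\sigma\mapsto\arg P(s_0+\mathbf i\sigma)$ increases strictly from $-\theta$ to $\theta$ on $(-\eta,\eta)$. Hence the arcs $t+\log P(s_0+\mathbf i(-\eta,\eta))$ partition the strip $|\operatorname{Im}|<\theta$. Define $f=f_t$ on the arc with index $t$.

Fix $\eta_1<\eta$. For $t'$ near $t$, the part $|\sigma|\le\eta_1$ of the arc with index $t'$ lies in the domains of both $f_t$ and $f_{t'}$. The two functions agree near its real point, and hence along it. So $f$ coincides locally with some $f_t$, and $f\circ\log$ is the required extension. □

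Throughout the paper let $\omega(z)=z/((1+z)(2+z))$.

**Lemma 2.4.** *For $0<\alpha<\eta/2$ there is a function $F_1$, real on $(0,\infty)$, with $[F_1]_\alpha<\infty$ and $M_q(\omega F_1)=\infty$.*

*Proof.* Suppose not. Splitting into real and imaginary parts and using the uniform boundedness principle, we get $M_q(\omega F_1)\lesssim[F_1]_\alpha$ for all $F_1$. Put $t_0=\log P(s_0+\mathbf i\eta)$, and with independent random signs let
$$F_1(z)=\sum_{k=N+1}^{2N}\pm X^k,\qquad X=\exp(-\mathbf iN(\log z-t_0)).$$
On $\Sigma_\theta$ we have $|X|\le1$. The Salem-Zygmund bound for random polynomials and Bernstein's inequality give $\mathrm E[F_1]_\alpha\lesssim N^{2\alpha}(N\log N)^{1/2}$.

Now use the multiplier of lemma 2.2 in the variable $\sigma=N(s-s_0)$; this does not change its norm. The derivative $b$ of $\log P(s+\mathbf i\eta)$ at $s_0$ is real and positive. For $|\sigma|\le\delta$ the $k$-th term of the multiplier is therefore
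$$\pm\,\omega(e^{t_0})\,e^{-\mathbf ikb\sigma}(1+O(\delta)).$$
Apply the multiplier to a fixed function whose Fourier transform is a nonnegative bump on $[-\delta,\delta]$, with $\delta$ small. The $k$-th term of the output has modulus $\gtrsim1$ on the interval of length $b$ centred at $kb$. So the expected $L_r$-norm of the output is $\gtrsim N^{1/2+\eta}$. It follows that $N^\eta\lesssim N^{2\alpha}(\log N)^{1/2}$, a contradiction. □

## 3. The smoothing problem on a logarithmic scale

It remains to show that no design is worse than the critical one. Seen from a fixed point on a logarithmic scale, any design becomes a measure on the line, while the penalty keeps constant coefficients. We study this problem with an exponential weight, in the manner of Combes and Thomas (1973).

In sections 3 and 4, $\eta\in(0,1/2)$ is a free parameter and $\theta=\theta(\eta)$. Constants depend only on $p$ and $\eta$, and are uniform for $\eta$ in compact subsets of $(0,1/2)$. Unless stated otherwise,
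$$\zeta=\rho e^{\mathbf i\theta},\qquad1\le\rho\le2,$$
and $\|\cdot\|_{(r)}$ is the norm of $L_r([1,2],d\rho)$.

Let $\nu$ be a finite positive measure with compact support. Put
$$n_k(c)^2=\|c\|^2_{W_2^p(k,k+1)}+\int_{[k,k+1]}|c|^2d\nu,\qquad\mathcal B(c,w)=\int\prod_l(\partial+a_l-\eta)c\cdot\prod_l(\partial+a_l+\eta)w\,d\tau .$$
The form $\mathcal B$ has symbol $P(s+\mathbf i\eta)$. A *source* is a finite sum $L=\sum L_j$ of linear functionals with $|L_j(w)|\le\beta_jn_j(w)$. We call $\beta_j$ the size of $L_j$. Consider the equation
$$\mathcal B(c,w)-\zeta\int cw\,d\nu=L(w),\qquad w\in W_2^p(\mathbb R).\tag{3.1}$$
The substitution $c=e^{\eta\tau}c_0$, $w=e^{-\eta\tau}w_0$ reduces $\mathcal B$ to the positive form with symbol $P(s)$. So for any $\zeta\notin[0,\infty)$ there is a unique $c_0\in W_2^p$, and it is holomorphic in $\zeta$. Outside a compact set $c_0$ is a combination of the functions $e^{-a_l|\tau|}$. Hence $c\in W_2^p$, and we call $c$ the solution of (3.1).

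Write $c=e^{\mathbf is_0\tau}v$, and let $\mathcal E=\|v'\|^2_{W_2^{p-1}(\mathbb R)}$. By lemma 2.1,
$$-\operatorname{Im}\big(e^{-\mathbf i\theta}P(s+\mathbf i\eta)\big)\gtrsim(s-s_0)^2(1+s^2)^{p-1}.$$
Taking $w=\bar c$, we obtain for all $\zeta\neq0$ with $\operatorname{Im}(e^{-\mathbf i\theta}\zeta)\ge0$
$$\mathcal E\lesssim H(\zeta):=-\operatorname{Im}\big(e^{-\mathbf i\theta}L(\bar c)\big).\tag{3.2}$$
Expanding the symbol at $s_0$ gives
$$e^{-\mathbf i\theta}\mathcal B(c,e^{-\mathbf is_0\tau}z)=b_0\int vz-\mathbf ib_1\int v'z+\sum_{j,l=1}^pb_{jl}\int v^{(j)}z^{(l)}.\tag{3.3}$$
Here $b_0,b_1>0$, because $A'(s_0)=0$ and $|P(s+\mathbf i\eta)|$ has a positive derivative for $s>0$. Let $\chi_k\ge0$ be the translates of a smooth function, with $\chi_k=1$ on $[k,k+1]$ and support in $(k-1,k+2)$.

**Lemma 3.1.** *Suppose that all terms $L_j$ of the source have $j\le k-2$, or that all have $j\ge k+2$. Then $n_k(c)^2\lesssim\mathcal E$.*

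*Proof.* Let $\chi$ be a smooth monotone step with $\chi'$ supported in $(k,k+1)$, equal to $0$ on the side of the source and to $1$ on the other side. For $z=\chi\bar v$, equation (3.1) says that (3.3) equals $\rho\int\chi|v|^2d\nu$, which is real. Taking imaginary parts,
$$\frac{b_1}2\Big|\int\chi'|v|^2\Big|\lesssim\mathcal E+\mathcal E^{1/2}|v(k)|.$$
Since $v=v(k)+O(\mathcal E^{1/2})$ on $[k-1,k+2]$, we get $|v(k)|^2\lesssim\mathcal E$. Hence $\|c\|^2_{W_2^p(k-1,k+2)}\lesssim\mathcal E$. Taking $w=\chi_k\bar c$ in (3.1) now gives $\int\chi_k|c|^2d\nu\lesssim\mathcal E$. □

The second part of the next lemma is a smoothness estimate in the sense of Kato (1966).

**Lemma 3.2.** *For every $k$ we have*

(i) $n_k(c)\lesssim\sum_j\beta_j$;

(ii) $\|n_k(c)\|_{(2)}^2\lesssim\sum_j\beta_j^2$, *provided $L$ does not depend on $\rho$.*

*The same holds for the transposed equation, in which $\mathcal B(w,c)$ replaces $\mathcal B(c,w)$.*

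*Proof.* (i) We may take $L=L_j$ of size one. Coercivity of the problem for $c_0$ gives $n_k(c)\lesssim1$ for $|k-j|\le1$. Then $\mathcal E\lesssim1$ by (3.2), and lemma 3.1 covers the other $k$.

(ii) The terms with $|j-k|\le1$ are covered by (i). Treating the two sides separately, we may assume the situation of lemma 3.1, so that $n_k(c)^2\lesssim H(\zeta)$. The function $H$ is harmonic and nonnegative in the half-plane $\operatorname{Im}(e^{-\mathbf i\theta}\zeta)>0$, and continuous up to the segment $[1,2]e^{\mathbf i\theta}$. Its Poisson representation gives
$$\int_1^2H(\rho e^{\mathbf i\theta})\,d\rho\lesssim H(-1).$$
At $\zeta=-1$ take $w=\bar c$ and real parts. Since $\theta<\pi/2$, this yields $\sum n_j(c)^2\lesssim|L(\bar c)|$. By the Cauchy-Schwarz inequality, $H(-1)\le|L(\bar c)|\lesssim\sum\beta_j^2$.

The reflection $\tau\mapsto-\tau$ turns the transposed equation into one of the form (3.1). □

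The next lemma is responsible for the halving of the exponent. A signal can travel a distance $N$ without much loss only if $\rho$ lies in a window of width about $N^{-1/2}$.

**Lemma 3.3.** *For $N\ge0$ let $t_N(\rho)$ be the supremum of $n_N(c)$ over sources $L=L_0$ of size one. Then $\|t_N\|_{(2)}^2\lesssim(1+N)^{-1/2}$.*

*Proof.* By lemma 3.2 and (3.2) we have $t_N\lesssim1$ and $\mathcal E\lesssim1$, so let $N\ge3$. For $2\le k<N$ put
$$\mathcal E_k=\|v'\|^2_{W_2^{p-1}(k-1,k+2)},\qquad\nu_k=\int\chi_kd\nu,\qquad \nu_*=b_0\int\chi_0,\qquad\delta_k(\rho)=\Big(\frac{\nu_*-\rho\nu_k}{1+\nu_k}\Big)^2 .$$
Using $z=\chi_k$ in (3.3) and (3.1), we find $\delta_k(\rho)|v(k)|^2\lesssim\mathcal E_k$.

Let $\chi$ rise from $0$ to $1$ within $(k,k+1)$. Then $\chi c$ is the solution for the source $w\mapsto\mathcal B(\chi c,w)-\mathcal B(c,\chi w)$. This source sits on $[k,k+1]$ and has size $\lesssim|v(k)|+\mathcal E_k^{1/2}$. By lemma 3.2(i), $n_N(c)$ obeys the same bound. As $\delta_k\lesssim1$, it follows that
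$$n_N(c)^2\sum_{k=2}^{N-1}\delta_k(\rho)\lesssim\sum_k\mathcal E_k\lesssim1.$$

We have $\delta_k(\rho)+\delta_k(\rho')\gtrsim(\rho-\rho')^2$, as is seen by distinguishing $\nu_k\le\nu_*/4$ from $\nu_k>\nu_*/4$. Let $\rho'$ minimize $\sum\delta_k$ on $[1,2]$. Then $t_N(\rho)^2\lesssim(1+N(\rho-\rho')^2)^{-1}$, and integration proves the lemma. □

## 4. The Green's function

We return to a general design $\mu$. On the space of functions with $\mathrm D^pu\in L_2$, with squared norm $\int|\mathrm D^pu|^2+\int|u|^2d\mu$, consider
$$\mathcal A(u,w)=\int \mathrm D^pu\,\mathrm D^pw-\zeta\int uw\,d\mu .$$
The quantity $|\mathcal A(u,\bar u)|$ is comparable to the squared norm. So for every continuous functional $L$ there is a unique $u=GL$ with $\mathcal A(u,\cdot)=L$, and we have $L'(GL)=L(GL')$.

Let $R_\zeta$ be $T_F$ for $F(\gamma)=\zeta/(\zeta-\gamma)$. With $L_f(w)=\int f\,\mathrm D^pw$ and $u=GL_f$,
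$$R_\zeta f=f-\mathrm D^pu,\qquad\int R_\zeta f\;\mathrm D^pw=-\zeta\int uw\,d\mu.\tag{4.1}$$
Indeed, $f-\mathrm D^pu$ satisfies the second identity by definition. Taking $w$ zero at the atoms shows that it lies in the span of the $e_j$, and taking $w=\psi_j$ gives its coefficients.

We need a local bandwidth which makes sense without a design density. For an interval $I$ let $\Lambda(I)$ be the minimum of $\int_IQ^2d\mu$ over real monic polynomials $Q$ of degree $p-1$. Put
$$h(y)=\min\{r>0:\ r\Lambda([y-r,y+r])\ge1\}.$$
This is an analogue of the auxiliary function of Shen (1995), and for regular designs it has the order of Silverman's bandwidth. It is finite, bounded away from zero, and Lipschitz with constant one.

Define $y_i$, $i\in\mathbb Z$, by $y_0=0$ and $y_{i+1}=y_i+h_i/2$, where $h_i=h(y_i)$. The *cells* $I_i=[y_i,y_{i+1}]$ cover the line, and $1/2\le h_{i+1}/h_i\le3/2$. Put
$$r_{ij}=h_i+h_j+|y_i-y_j|,\qquad N_i(u)^2=\sum_{l=0}^ph_i^{2(l-p)}\int_{I_i}|\mathrm D^lu|^2+\int_{I_i}|u|^2d\mu .$$
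Note that $r_{ij}\le2(h_i+|y_i-y_j|)$, and that the $r_{ij}$ satisfy the triangle inequality.

**Lemma 4.1.** *With $I=[y_i-h_i,y_i+h_i]$ we have $N_i(u)^2\lesssim\int_I|\mathrm D^pu|^2+\int_I|u|^2d\mu$.*

*Proof.* We may take $u$ real. For $l<p$ let $Q_l$ be the monic orthogonal polynomial of degree $l$ for $\mu|_I$, and let $\Lambda_l=\int_IQ_l^2d\mu$. Using $(x-y_i)^{p-1-l}Q_l$ in the definition of $\Lambda(I)$ gives $\Lambda_l\ge h_i^{1-2(p-l)}$.

Subtract from $u$ its interpolant at the zeros of $Q_l$. The remainder is $Q_l(x)\mathrm D^lu(\xi_x)/l!$ with $\xi_x\in I$. Hence $|\int_IuQ_l\,d\mu|\ge\Lambda_l\min_I|\mathrm D^lu|/l!$, and so
$$\sup_I|\mathrm D^lu|\lesssim h_i^{p-l-1/2}\Big(\int_Iu^2d\mu\Big)^{1/2}+\int_I|\mathrm D^{l+1}u|.$$
Downward induction on $l$ proves the lemma. □

**Lemma 4.2.** *Let $x\in I_i$ not be an atom. There are functions $E_x,\tilde E_x$, independent of $\zeta$ and supported in $I_{i-1}\cup I_i\cup I_{i+1}$, such that $\int E_x^2d\mu+\int\tilde E_x^2\lesssim h_i^{-1}$ and*
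$$R_\zeta f(x)=\int\tilde E_x\,R_\zeta f-\zeta\int E_x\,GL_f\,d\mu .$$

*Proof.* For $I=(x-h_i/4,x+h_i/4)$ we have $\Lambda(I)\le1/h_i$. A minimizer $Q$ can be chosen with all zeros in $\bar I$, since moving a zero to the nearest point of $\bar I$ does not increase $|Q|$ on $I$.

Let $W(t)$ be $(t-x)_+^{p-1}/(p-1)!$ minus its Hermite interpolant at the zeros of $Q$. Then $|W|\le|Q|$. By Rolle's theorem, $|\mathrm D^lW|\le h_i^{p-1-l}$ on $I$ for $l<p$. Put $E_x=\chi W$, where $\chi$ is a standard bump supported in $I$ and equal to one near $x$. Then $\mathrm D^pE_x=\delta_x-\tilde E_x$ with $|\tilde E_x|\lesssim1/h_i$.

Since $R_\zeta f$ is a polynomial near $x$, we may insert $w=E_x$ in (4.1), by mollification. □

A source on the cell $I_i$, of size $\beta_i$, is a functional with $|L(w)|\le\beta_iN_i(w)$. Let $\Gamma(i,j)$ be the supremum of $N_j(GL)$ over sources of size one on $I_i$. By duality $\Gamma(i,j)=\Gamma(j,i)$, and by lemma 4.1, $\Gamma(i,j)\lesssim1$. The following statements and their proofs hold equally with left and right interchanged.

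**Lemma 4.3.** *Let $L$ be a sum of sources on cells to the left of $I_k$, and $L'$ a sum of sources on cells to its right. Then*
$$|L'(GL)|\lesssim N_k(GL)N_k(GL'),\qquad N_j(GL)\lesssim N_k(GL)\,\Gamma(k,j)\quad(j>k).$$

*Proof.* Let $u=GL$ and $w=GL'$, and let $\chi$ rise from $0$ to $1$ inside $I_k$. Then
$$L'(u)=L'(\chi u)-L(\chi w)=\int\big(\mathrm D^pw\,\mathrm D^p(\chi u)-\mathrm D^pu\,\mathrm D^p(\chi w)\big).$$
The integrand vanishes outside $I_k$. This gives the first claim, and the second follows by taking a supremum over $L'$. □

**Lemma 4.4.** *For all $i$ and $j$,*
$$\Gamma(i,j)\lesssim(h_i/r_{ij})^\eta,\qquad\|\Gamma(i,j)\|_{(1/\eta)}\lesssim(h_i/r_{ij})^\eta\,\big(1+\log(r_{ij}/h_i)\big)^{-\eta/2}.\tag{4.2}$$
*If $f$ is supported on finitely many cells to the right of $I_i$, and $f_j$ is its norm in $L_2(I_j)$, then*
$$\|N_i(GL_f)\|_{(2)}^2\lesssim\sum_j(h_i/r_{ij})^{2\eta}f_j^2 .\tag{4.3}$$
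*If $h_j\ge\kappa r_{ij}$ for $i\le j<k$, and $L$ is a sum of sources on these cells, independent of $\rho$, then*
$$\|N_k(GL)\|_{(2)}^2\le C_\kappa\,h_k^{-2\eta}\sum_jh_j^{2\eta}\beta_j^2 .\tag{4.4}$$

*Proof.* Let $L$ be a sum of sources on cells $j\ge i$, and let $u=GL$. Let $\chi$ rise from $0$ to $1$ inside $I_i$. Then
$$\mathcal A(\chi u,w)=L(\chi w)+\int\big(\mathrm D^p(\chi u)\mathrm D^pw-\mathrm D^pu\,\mathrm D^p(\chi w)\big).\tag{4.5}$$
The last term is a source on $I_i$ of size $\lesssim N_i(u)$. Put $o=y_i-h_i$ and substitute
$$x-o=h_ie^\tau,\qquad\chi u=(x-o)^{p-1/2}e^{-\eta\tau}c(\tau),\qquad w=(x-o)^{p-1/2}e^{\eta\tau}\tilde w(\tau).$$
This turns (4.5) into (3.1), where $\nu$ is the image of $(x-o)^{2p-1}\mu$ restricted to $[y_i,\infty)$. The function $c$ is the solution in the sense of section 3, since $u$ is eventually a polynomial of degree less than $p$.

The cell $I_i$ is mapped into $[0,1]$, and $N_i(w)\lesssim n_0(\tilde w)$. If $\tau_j$ is the image of $y_j$, then for $j\ge i$
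$$N_j(\chi u)\lesssim(h_i/r_{ij})^\eta\sum_{|l-\tau_j|\le2}n_l(c),\qquad N_j(w)\lesssim(r_{ij}/h_i)^\eta\sum_{|l-\tau_j|\le2}n_l(\tilde w).\tag{4.6}$$
When $h_j\le(y_j-y_i)/2$ this follows from lemma 4.1. Otherwise $h_j$ is comparable to $r_{ij}$, and it is a direct change of variables.

Let $L$ have size one on $I_i$. Then the source for $c$ is a functional $L_0$ of bounded size on $[0,1]$. Lemma 3.2(i) and (4.6) give the first part of (4.2). Lemma 3.3 and the inequality $\|t\|_{(1/\eta)}\le\|t\|_{(\infty)}^{1-2\eta}\|t\|_{(2)}^{2\eta}$ give the second.

For (4.3) keep this $L$, and note that $L(GL_f)=L_f(\chi u)$. As a functional of $c$, the right side is a source whose squared sizes have sum $\lesssim\sum(h_i/r_{ij})^{2\eta}f_j^2$. Let $c^*$ solve the transposed equation with that source. Then $|L_f(\chi u)|=|L_0(c^*)|\lesssim n_0(c^*)$. Since $c^*$ does not depend on $L$, we have $N_i(GL_f)\lesssim n_0(c^*)$, and lemma 3.2(ii) applies.

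In the situation of (4.4), a unit interval contains $O(1/\kappa)$ of the points $\tau_j$, $i\le j<k$. By (4.6), the squared sizes of the transformed source $L(\chi w)$ have sum at most $C_\kappa\sum(r_{ij}/h_i)^{2\eta}\beta_j^2$. By (4.2) and the Cauchy-Schwarz inequality, $N_i(u)^2$ has the same bound. Apply lemma 3.2(ii) to the first term of (4.5) and lemma 3.2(i) to the second. Then use (4.6), together with $r_{ij}\le h_j/\kappa$ and $r_{ik}\ge h_k$. □

**Lemma 4.5.** *There is a constant $\delta>0$ with $\Gamma(i,j)\lesssim e^{-\delta|i-j|}$. If $L$ is a finite sum of sources on cells $j<k$, independent of $\rho$, then for $1\le r\le2$ and its conjugate exponent $r'$*
$$\|N_k(GL)\|_{(r')}\lesssim h_k^{-\eta}\Big(\sum_j(h_j^\eta\beta_j)^r\Big)^{1/r}.\tag{4.7}$$

*Proof.* By lemma 4.3, $\Gamma(i,j)\le C_0\Gamma(i,l)\Gamma(l,j)$ for $i<l<j$. Among the cells $i,\dots,i+d$ let $l$ have the smallest $h_l$. One of $r_{li}$ and $r_{l,i+d}$ is at least $dh_l/4$. Hence (4.2) and the symmetry of $\Gamma$ give $\Gamma(i,i+d)\lesssim d^{-\eta}$. Fix $d$ so that $C_0\Gamma(i,i+d)\le1/2$ for all $i$, and iterate. This proves the first claim.

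For $r=1$, (4.7) follows from (4.2). By the Riesz-Thorin theorem for Hilbert space valued functions, it remains to treat $r=2$.

Let $i_0$ be the leftmost cell carrying a source, and let $\kappa\le1/2$. Define $i_{l+1}$ as the first $j>i_l$ for which $j=k$ or $h_j<\kappa r_{i_lj}$. This gives $i_0<\dots<i_N=k$. Let $u_l$ be the part of $GL$ produced by the sources on the cells $i_l\le j<i_{l+1}$. By (4.4),
$$\|h_{i_{l+1}}^\eta N_{i_{l+1}}(u_l)\|_{(2)}^2\le C_\kappa\sum_j h_j^{2\eta}\beta_j^2 .$$
By lemma 4.3 and (4.2), each later step from $i=i_t$ to $j=i_{t+1}$ satisfies
$$h_j^\eta N_j(u_l)\le C(h_j/r_{ij})^\eta\,h_i^\eta N_i(u_l),$$
with $C$ independent of $\kappa$. Choose $\kappa$ with $C\kappa^\eta\le1/2$. The factor is then at most $1/2$ in every step but the last, where it is at most $C$. Summing the resulting geometric series over $l$ proves (4.7). □

We now average over $\rho$. For a measurable function $b$ with $|b|\le1$ let
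$$S=\int_1^2b(\rho)R_{\rho e^{\mathbf i\theta}}\,d\rho.\tag{4.8}$$
Split $S=\sum S_d$, $d=2,4,8,\dots$, according to distance in cells. For $d\ge4$, consider pairs $J',J$ of dyadic intervals of $d$ integers which are neither equal nor adjacent, but whose parents are adjacent. Let $S_d$ be the sum of $1_{I_i}S1_{I_j}$ over $(i,j)$ in these squares $J'\times J$. The remaining pairs satisfy $|i-j|\le7$ and make up $S_2$.

The next inequality is of the type introduced by Fefferman and Stein (1971). We write $\mathcal M$ for the Hardy-Littlewood maximal operator.

**Lemma 4.6.** *For $g\ge0$ and $\eta\le\eta_*\le\min(\eta+1/d,\,1/2)$,*
$$\int|S_df|^2g\lesssim d^{-\eta}\int|f|^2\big(\mathcal M(g^{1/(2\eta_*)})\big)^{2\eta_*}.$$

*Proof.* Let $g_i$ be the mean of $g$ on $I_i$, and put
$$W_j=\max_Z\Big(\sum_{i\in Z}h_ig_i^{1/(2\eta)}\Big/\sum_{i\in Z}h_i\Big)^{2\eta}.$$
The maximum is over intervals $Z\ni j$ of at most $4d$ integers. The normalized weights in this mean are at least $(4d)^{-1}2^{-4d}$. Replacing $\eta$ by $\eta_*$ therefore changes $W_j$ by a bounded factor. By Jensen's inequality it suffices to prove the lemma with right side $d^{-\eta}\sum W_jf_j^2$.

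For $d=2$ this follows from lemma 4.2, which gives $|R_\zeta(f1_{I_j})|\lesssim h_i^{-1/2}f_j$ on $I_i$.

For $d\ge4$ each interval is paired with at most three others, so we may treat a single square. Let $J'$ lie to the left of $J$, and let $f$ be supported on the cells of $J$. We have to bound
$$\sum_{i\in J'}h_ig_i|Sf(\xi_i)|^2\tag{4.9}$$
for arbitrary points $\xi_i\in I_i$ which are not atoms. By lemma 4.2 and (4.1), $R_\zeta f(\xi_i)=(L_i'+\zeta L_i'')(GL_f)$. Here $L_i'$ and $L_i''$ do not depend on $\rho$, and they are sums of sources of size $\lesssim h_i^{-1/2}$ on the cells $i-1,i,i+1$.

Put $k=\max J'+2$ and $l=\min J-1$, so that $l-k\ge d/2$. For $i\in J'$ and $j\in J$ the triangle inequality gives
$$r_{kl}r_{lj}\gtrsim h_lr_{kj},\qquad r_{ik}r_{kj}\gtrsim\min(r_{ik},r_{kj})\,r_{ij}\ge h_kr_{ij}.\tag{4.10}$$
Also $r_{kj}\gtrsim r_{kl}$. Call $i\in J'$ *principal* if both $r_{kl}\ge e^{\delta d/4}h_k$ and $r_{ik}\le r_{kl}$.

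Suppose that $i$ is not principal. For $|i'-i|\le1$, apply (4.2) and (4.10) to $\Gamma(i',j)\lesssim\Gamma(i',k)\Gamma(k,l)\Gamma(l,j)$. If the first condition fails, lemma 4.5 gives $\Gamma(k,l)\lesssim e^{-\delta d/4}(h_k/r_{kl})^\eta$. If only the second fails, the minimum in (4.10) is $\gtrsim e^{\delta d/4}h_k$. In both cases
$$\Gamma(i',j)\lesssim e^{-\eta\delta d/4}(h_i/r_{ij})^\eta .$$
Since $g_i(h_i/r_{ij})^{2\eta}\lesssim W_j$, these indices contribute $\lesssim d^2e^{-\eta\delta d/2}\sum W_jf_j^2$ to (4.9).

For the principal indices we argue by duality. It suffices to bound $\|L(GL_f)\|_{(1)}$ for $L=\sum\alpha_i(h_ig_i)^{1/2}L_i'$ with $\sum|\alpha_i|^2=1$, and likewise with $L_i''$. By lemma 4.3,
$$|L(GL_f)|\lesssim N_k(GL)\;\Gamma(k,l)\;N_l(GL_f).$$
Apply Hölder's inequality in $\rho$, with reciprocal exponents $1/2-\eta$, $\eta$ and $1/2$. By (4.7) with $1/r=1/2+\eta$, by (4.2) and by (4.3), the three factors are bounded by constants times
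$$h_k^{-\eta}\Big(\sum_{i\text{ principal}}h_ig_i^{1/(2\eta)}\Big)^\eta,\qquad(h_k/r_{kl})^\eta d^{-\eta/2},\qquad\Big(\sum_j(h_l/r_{lj})^{2\eta}f_j^2\Big)^{1/2}.$$
By (4.10), the square of their product is at most a constant times
$$d^{-\eta}\sum_j\Big(r_{kj}^{-1}\sum_{i\text{ principal}}h_ig_i^{1/(2\eta)}\Big)^{2\eta}f_j^2 .$$
Principal indices have $r_{ij}\lesssim r_{kj}$, so this is $\lesssim d^{-\eta}\sum W_jf_j^2$. □

## 5. The spline basis

Section 4 dealt with one octave of frequencies. To add up the octaves we need a Littlewood-Paley inequality for the Demmler-Reinsch basis. Following the plan of Stein (1970), we derive it from a family of nested projections. Two published results are used.

(P) *Passenbrunner (2014).* Let $X_1\subset X_2\subset\cdots$ be finite subsets of the interior of a bounded interval. Let $P_k$ be the orthogonal projector onto the splines of degree $p-1$ on that interval with simple knots $X_k$. For $1<q<\infty$ and any signs, finite sums $\sum\pm(P_{k+1}-P_k)$ have norm at most $C(p,q)$ on $L_q$.

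(L) *Lyons (2003), section 8.* Let $0\le Q_1\le Q_2\le I$ be commuting symmetric matrices. Then the determinantal random sets with kernels $Q_1$ and $Q_2$ can be coupled so that the first is contained in the second.

**Lemma 5.1.** *For $z>0$ and $k\in\mathbb Z$ let $\Delta_k$ be $T_F$ for $F(\gamma)=\omega(\gamma/(2^kz))$. Then for $1<q<\infty$*
$$\Big\|\Big(\sum_k|\Delta_kf|^2\Big)^{1/2}\Big\|_q\le C(p,q)\|f\|_q .$$

*Proof.* We first write the classical smoothing spline as an average of interpolating splines. Identities of this kind are due to Mutný, Dereziński and Krause (2020) and to Fanuel, Schreurs and Suykens (2022).

Let $\Omega$ be the matrix of the form $\int(\mathrm D^pu)^2$ on natural splines, in the coordinates $\mu(\{x\})^{1/2}u(x)$. For $t>0$ choose a set $U$ of atoms with probability $t^{-|U|}\det\Omega_U/\det(I+\Omega/t)$. This set is determinantal with kernel $\Omega(t+\Omega)^{-1}$. Differentiating $\det(I+\Omega/t)=\sum_Ut^{-|U|}\det\Omega_U$ with respect to the entries gives
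$$\sum_Ut^{-|U|}\operatorname{adj}\Omega_U=\det(I+\Omega/t)\,(t+\Omega)^{-1},$$
where submatrices are padded with zeros. If $\Omega_U$ is singular then $(\operatorname{adj}\Omega_U)\Omega=0$, because $\Omega\ge0$. Therefore
$$\mathrm E\,(I-\Omega_U^{-1}\Omega)=t(t+\Omega)^{-1}.$$
The matrix $I-\Omega_U^{-1}\Omega$ minimizes the form over the coordinates in $U$. It thus represents natural spline interpolation on the complement $X$ of $U$. Taking $p$-th derivatives we obtain $R_{-t}=\mathrm E\,P_X$, where $P_X$ projects onto the compactly supported splines of degree $p-1$ with simple knots $X$.

By (L), the sets $X_k$ belonging to $t=2^kz$, for finitely many consecutive $k$, can be coupled so that they increase. Since $\Delta_k=R_{-2^{k+1}z}-R_{-2^kz}$,
$$\sum\pm\Delta_k=\mathrm E\sum\pm(P_{X_{k+1}}-P_{X_k}).$$
As the interval in (P) expands to $\mathbb R$, its projectors converge weakly to the $P_{X_k}$, because a square integrable spline with finitely many knots has compact support. Hence $\sum\pm\Delta_k$ has norm at most $C(p,q)$. Khintchine's inequality finishes the proof. □

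Now let $\eta=|1/2-1/q|$ again, and put $\epsilon_0=(1/2-\eta)/2$.

**Lemma 5.2.** *Let $0<\epsilon\le\epsilon_0$. Suppose that $F$ is holomorphic near the set $\{z\ne0:|\arg z|\le\theta(\eta+\epsilon)\}$ and that $|F|\le1$ on this set. Then $\|T_F\|_{q\to q}\le C(p,q)\,\epsilon^{-\eta/2}$ for every $\mu$.*

*Proof.* By symmetry we may assume $q>2$. Let $S^{(k)}$ be operators of the form (4.8), with parameter $\eta+\epsilon$ and with arbitrary designs. Use lemma 4.6 with $\eta_*=\eta+\epsilon+\epsilon_0/d$.

The exponent conjugate to $q/2$ is $1/(2\eta)$, and the norm of $\mathcal M$ on $L_{\eta_*/\eta}$ is $\lesssim(\eta_*-\eta)^{-1}$. So the weight on the right in lemma 4.6 has norm $\lesssim(\epsilon+1/d)^{-2\eta}\|g\|_{1/(2\eta)}$ in $L_{1/(2\eta)}$. This weight does not depend on the design. Summing over $k$ and taking the supremum over $g$, and then summing over dyadic $d$, we get
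$$\Big\|\Big(\sum|S^{(k)}f^{(k)}|^2\Big)^{1/2}\Big\|_q\lesssim\epsilon^{-\eta/2}\Big\|\Big(\sum|f^{(k)}|^2\Big)^{1/2}\Big\|_q\tag{5.1}$$
for arbitrary functions $f^{(k)}$, because $\sum_d d^{-\eta/2}(\epsilon+1/d)^{-\eta}\lesssim\epsilon^{-\eta/2}$.

For $1\le z\le2$ put $F_k(\gamma)=F(\gamma)\omega(\gamma/(2^kz))$. Cauchy's formula on the boundary of the sector gives
$$T_{F_k}=\frac1{2\pi\mathbf i}\int F_k(\zeta)R_\zeta\,\frac{d\zeta}\zeta .$$
On the upper ray, the part $2^{k+l}\le|\zeta|\le2^{k+l+1}$ of this integral is $O(2^{-|l|})$ times an operator (4.8) for the design $2^{k+l}\mu$. The lower ray gives complex conjugates of such operators. Summing over $l$, we see that (5.1) holds for the family $T_{F_k}$.

Finally, with $c_0=\int_0^\infty\omega(t)^3dt/t$,
$$c_0T_F=\int_1^2\sum_k\Delta_kT_{F_k}\Delta_k\,\frac{dz}z .$$
Apply this to $f\in L_q$ and pair with a function in $L_{q'}$. The Cauchy-Schwarz inequality in $k$, (5.1), and lemma 5.1 for $q$ and $q'$ prove the claim. □

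The lemmas of sections 2 and 5 together give the main result.

**Theorem.** *Let $p\ge1$ and $1<q<\infty$, $q\ne2$. Put $\eta=|1/2-1/q|$, and let $\theta$ be given by (1.3). Let $M_q(F)$ be the supremum (1.2) over all designs, sample sizes and smoothing parameters.*

(i) *If $F$ is continuous on $(0,\infty)$ and $M_q(F)<\infty$, then $F$ extends holomorphically to $\Sigma_\theta$, and $|F|\le M_q(F)$ there.*

(ii) *If $F$ is holomorphic on $\Sigma_\theta$ and $\eta/2<\alpha\le1$, then $M_q(F)\le C(p,q,\alpha)[F]_\alpha$. The same bound holds for designs with arbitrary positive weights.*

(iii) *For every $0<\alpha<\eta/2$ there is a kernel whose filter has $[F]_\alpha<\infty$ and $M_q(F)=\infty$.*

*Proof.* Part (i) is lemma 2.3.

For (ii) put $f(t)=F(e^t)$ and $g_l(t)=2^l\pi^{-1/2}\exp(-4^lt^2)$. On the real line $f=\sum_{l\ge0}f_l$, where $f_0=f*g_0$ and $f_l=f*(g_l-g_{l-1})$ are entire. For $|\operatorname{Im}t|<\theta$, real $y$ and $l\ge1$,
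$$f_l(t+\mathbf iy)=\int\big(f(t-a)-f(t)\big)(g_l-g_{l-1})(a+\mathbf iy)\,da .$$
Hence for any fixed $C$ we have $|f_l|\lesssim2^{-l\alpha}[F]_\alpha$ on $|\operatorname{Im}t|\le\theta+C2^{-l}$. This bound also holds for $l=0$.

By (1.3), $\theta(\eta+\epsilon)\le\theta+O(\epsilon)$. So lemma 5.2 applies to $f_l\circ\log$ with $\epsilon=\epsilon_02^{-l}$, and gives a norm $\lesssim2^{-l(\alpha-\eta/2)}[F]_\alpha$. Summation over $l$ proves (ii).

For (iii) take $F(z)=(1+z)^{-1}+\omega(z)F_1(z)$, with $F_1$ from lemma 2.4. Then $[F]_\alpha<\infty$. The first term has finite $M_q$ by (ii), so $M_q(F)=\infty$. The function $\varphi(\xi)=F((2\pi\xi)^{2p})$ is real and even, with $\varphi(0)=1$. By Cauchy's estimates it lies in $W_2^1$, and so it is the Fourier transform of a kernel. □

**Corollary.** *Let $K$ be a kernel with Fourier transform $\varphi$ and filter $F$ as in (1.1).*

(i) *$M_q(F)$ is finite for all $1<q<\infty$ if and only if $\varphi$ extends holomorphically from $(0,\infty)$ to $|\arg\xi|<\pi/(4p)$ and is bounded on every smaller sector.*

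(ii) *If $K$ or $\varphi$ has compact support, then $M_q(F)=\infty$ for all $1<q<\infty$, $q\ne2$.*

*Proof.* By lemma 2.1, $\theta(\eta)<\pi/2$, and $\theta(\eta)\to\pi/2$ as $\eta\to1/2$. A bounded holomorphic function on a sector larger than $\Sigma_\theta$ has $[F]_1<\infty$. This gives (i).

A compactly supported $\varphi$ is not analytic on $(0,\infty)$. If $K$ has compact support, then $\varphi$ is even and entire of exponential type. Were it bounded on a sector around the positive axis, it would be constant by the Phragmén-Lindelöf theorem. But $\varphi(0)=1$, and $\varphi$ tends to zero along the real axis. □

## 6. Remarks

The corollary separates smoothers which look alike under a regular design. The classical spline and the spline of the Gaussian kernel satisfy condition (i) for every $p$. The spline of the Epanechnikov kernel and the minimax linear spline fall under (ii). The Pinsker filter is optimal among linear methods on $L_2$-Sobolev balls, yet it has no design-free control of $\|\mathrm D^p\mathrm E\hat m\|_q$ for any other $q\in(1,\infty)$.

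Between these extremes the theorem limits the steepness of the filter. For $\varphi(\xi)=(1+|2\pi\xi|^r)^{-1}$, the singularities of $F$ nearest to the positive axis have argument $\pm2\pi p/r$. Hence $M_q(F)$ is finite exactly when $r<2\pi p/\theta$.

The designs which produce the negative results are strongly graded. There is thus no conflict with the local equivalence which Härdle and Nussbaum proved for equidistant points and conjectured for a limiting density. Our results concern the mean of the estimator, and they make no statement about its risk. We have not treated $q=1$ and $q=\infty$, and the theorem does not decide the borderline order $\alpha=\eta/2$.
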